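\documentclass[12pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\girth}{\mathrm{girth}}
\newcommand{\dmin}{d_L^{\min}}
\newcommand{\dmax}{d_L^{\max}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\begin{document}

\title{A Direct Proof that Path-Based Local-Optimality\\ Implies LP-Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Even and Halabi showed that a codeword of an even Tanner code that is
locally optimal with respect to backtrackless paths of length $h$ is the
unique optimum of both maximum-likelihood (ML) decoding and
linear-programming (LP) decoding. This paper gives a short, self-contained
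proof of their theorem. We write the shortest-path inequality at each node
of the Tanner graph, weight it by a competing LP solution, and add up. No
decomposition, graph cover or random walk is needed. The proof holds for
every $h$, and for every binary Tanner code whose variable degrees and local
minimum distances are at least two.

For graphs of logarithmic girth and sufficiently small noise, we also
rederive their inverse polynomial bounds on the word error probability over
the binary symmetric channel and, for left-regular codes, over the Gaussian
channel. In the first bound we correct an inverted ratio of degrees, and we
show by an example that the printed form is false.
\end{abstract}

\section{Introduction}\label{sec:intro}

Linear-programming (LP) decoding, due to Feldman, Wainwright and
Karger~\cite{FWK05}, relaxes maximum-likelihood (ML) decoding to an
optimization over a polytope defined by local constraints. Building on
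Koetter and Vontobel~\cite{KV06}, Arora \emph{et al.}~\cite{ADS09} certified
its success by \emph{local-optimality}: the codeword is required to be
cheaper than each of a family of small perturbations, called deviations.
Even and Halabi~\cite{EH12} took the deviations to be backtrackless paths.
Their main theorem~\cite[Theorems~8 and~11]{EH12} says that, in an even
Tanner code, a codeword that is locally optimal in this sense is the unique
ML codeword and the unique LP optimum. The purpose of this paper is to
simplify the proof.

Two routes to theorems of this kind are closest to our subject. Both
represent a competitor of the codeword as a nonnegative combination of
deviations.
\begin{enumerate}
\item \emph{Decomposition and lifting.} In~\cite{EH12}, a codeword is split
into Eulerian cycles, then into simple cycles, and then into paths. This
gives ML-optimality. LP-optimality follows by lifting local-optimality to
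covers of the Tanner graph, and by invoking the theorem that vertices of the
LP come from codewords of finite covers~\cite{VK05}. The same route is taken
for trees in~\cite{HE14}.
\item \emph{Random walks.} Vontobel~\cite{Von10} obtains a decomposition
into trees from a random walk whose transition probabilities are induced by
a pseudocodeword. Recently, Apte \emph{et al.}~\cite[Appendix~B.2]{ACG26}
proved a path criterion for LP decoding of cycle codes by constructing a
backtrackless random walk with prescribed edge probabilities.
\end{enumerate}

Our proof builds no such representation. It looks only at the cost of a
\emph{cheapest} path that starts with a given edge, and it has two steps.
\begin{enumerate}
\item A path that enters a node by one edge may leave by any other edge. A
cyclic shift turns this fact into one linear inequality per node
(Lemma~\ref{lemma:exchange}).
\item Summed over the nodes, these inequalities telescope in the path length
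and bound the excess cost of any LP solution from below
(Theorem~\ref{thm:main}).
\end{enumerate}
ML-optimality is then a special case, and no external result is used.

The ingredients have precedents in dual analyses of LP decoding. The closest
is~\cite{KV06}, where min-sum messages are summed over the iterations to
form a dual witness~\cite{FMSSW07} for regular low-density parity-check
(LDPC) codes of large girth. Our Lemma~\ref{lemma:exchange} is a variant of
the check-node inequality in~\cite[Lemma~3]{KV06}. Jian and
Pfister~\cite{JP11} also sum dynamic-programming values over the edges, in
their study of weighted min-sum decoding of regular LDPC codes. What we add
is the observation that, for paths, one inequality serves on both sides of
the graph and yields the entire theorem, with no regularity, girth or
convergence assumption.

The proof uses evenness only to ensure that variable degrees and local
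minimum distances are at least two, so we assume only that. We claim no
novelty for this relaxation. The tree-based certificates of~\cite{HE14} need
no parity assumption, and neither, as we recall it, does the journal
version~\cite{HE13} of~\cite{EH12}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cert} proves the
main theorem. Section~\ref{sec:bounds} deduces the error bounds for graphs
of logarithmic girth. Section~\ref{sec:discussion} discusses two points at
which the text of~\cite{EH12} needs adjustment, and
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graph terminology.}
Graphs are finite and simple. We write $\calN_G(u)$ for the neighborhood of
a node $u$, and $\deg_G(u)$ for its size. A \emph{path of length $t$} is a
sequence $(u_0,\ldots,u_t)$ in which consecutive nodes are adjacent; nodes
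may repeat. It is \emph{closed} if $u_0=u_t$, and \emph{backtrackless} if
$u_{i-1}\neq u_{i+1}$ for $0<i<t$. A backtrackless path of length less than
$\girth(G)$ repeats no node.

\paragraph{Tanner codes.}
A \emph{Tanner graph} is a bipartite graph $G=(\calV\cup\calJ,E)$ with $N$
\emph{variable nodes} $v\in\calV$. Each \emph{local-code node} $C\in\calJ$
carries a binary linear \emph{local code} on the coordinates $\calN_G(C)$.
The \emph{Tanner code} $\calC(G)$ consists of the words in $\{0,1\}^N$ whose
restriction to each $\calN_G(C)$ is a local codeword. We work under the
assumption
\begin{equation}\label{eq:A}
\text{$\deg_G(v)\geqslant2$ for all $v\in\calV$, and no local codeword has
weight one.}\tag{A}
\end{equation}
The \emph{even} Tanner codes of~\cite{EH12} are those in which all variable
degrees and all weights of local codewords are even. They
satisfy~\eqref{eq:A}. (Degree zero is excluded there too, since
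local-optimality is defined by dividing by the degrees.)

\paragraph{LP decoding over memoryless channels.}
A channel with transition law $f$ and output $y$ gives the log-likelihood
ratio (LLR) vector $\lambda\in\R^N$, where
$\lambda_v\triangleq\ln\big(f(y_v|0)/f(y_v|1)\big)$. ML decoding minimizes
$\langle\lambda,z\rangle$ over $z\in\calC(G)$. LP decoding minimizes it over
the \emph{generalized fundamental polytope} $\calP$. This is the set of
$z\in[0,1]^N$ whose restriction to each $\calN_G(C)$ is a convex combination
of local codewords. Clearly $\calC(G)\subseteq\calP$.

For $x\in\{0,1\}^N$ and $\beta\in[0,1]^N$, put
$(x\oplus\beta)_v\triangleq|x_v-\beta_v|=x_v+(-1)^{x_v}\beta_v$. The map
$\beta\mapsto x\oplus\beta$ is an affine involution of $[0,1]^N$, and
\begin{equation}\label{eq:relative}
\langle\lambda,x\oplus\beta\rangle-\langle\lambda,x\rangle
=\sum_{v\in\calV}(-1)^{x_v}\lambda_v\beta_v .
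\end{equation}

\section{Paths as a Certificate for an Optimal Codeword}\label{sec:cert}

In this section we recall path-based local-optimality and prove that it
suffices for LP-optimality and ML-optimality.

\begin{definition}[path-based local-optimality~\cite{EH12}]\label{def:LO}
For a path $\psi$, let $[\chi_G(\psi)]_v$ be the number of occurrences of
$v\in\calV$ in $\psi$, divided by $\deg_G(v)$. The two ends of a closed path
count as one occurrence. A codeword $x$ is \emph{$h$-locally optimal} w.r.t.\
$\lambda$ if every backtrackless path $\psi$ of length $h$ satisfies
\[
\Big\langle\lambda,\;x\oplus\frac{\chi_G(\psi)}{h+1}\Big\rangle
>\langle\lambda,x\rangle .
\]
\end{definition}

Given $x$ and $\lambda$, assign costs to the nodes by
\[
c(v)\triangleq\frac{(-1)^{x_v}\lambda_v}{\deg_G(v)}\quad(v\in\calV),
\qquad c(C)\triangleq0\quad(C\in\calJ).
\]
By~\eqref{eq:relative}, local-optimality means that the node costs along
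each backtrackless path of length $h$, counted as in
Definition~\ref{def:LO}, have a positive sum. In particular, it implies
\begin{equation}\label{eq:positive}
c(u_1)+\cdots+c(u_h)>0\quad
\text{for every backtrackless $(u_0,\ldots,u_h)$ with $u_0\in\calJ$.}
\end{equation}
This holds whether or not the path is closed, because $c(u_0)=0$.

\subsection{An Inequality at a Single Node}

Call a vector \emph{balanced} if it is a convex combination of $0$--$1$
vectors, none of which has weight one.

\begin{lemma}[exchange inequality]\label{lemma:exchange}
Let $w\in[0,1]^d$ be balanced. If $\alpha,\gamma\in\R^d$ satisfy
$\alpha_i\leqslant\gamma_j$ for all $i\neq j$, then
$\langle w,\alpha\rangle\leqslant\langle w,\gamma\rangle$.
\end{lemma}

\begin{proof}
The claim is linear in $w$ and trivial for $w=0$, so we may assume that $w$
is a $0$--$1$ vector with support $\{i_1,\ldots,i_s\}$, where $s\geqslant2$.
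Add the inequalities $\alpha_{i_1}\leqslant\gamma_{i_2}$, \ldots,
$\alpha_{i_{s-1}}\leqslant\gamma_{i_s}$,
$\alpha_{i_s}\leqslant\gamma_{i_1}$.
\end{proof}

\subsection{Local-Optimality Implies LP-Optimality and ML-Optimality}

\begin{theorem}[local-optimality suffices for LP and ML]\label{thm:main}
Let $\calC(G)$ be a Tanner code that satisfies~\eqref{eq:A}, for example an
even Tanner code. Let $\lambda\in\R^N$, and let $h$ be any positive integer.
If a codeword $x$ is $h$-locally optimal w.r.t.\ $\lambda$, then
$\langle\lambda,z\rangle>\langle\lambda,x\rangle$ for every
$z\in\calP\setminus\{x\}$. Hence $x$ is the unique optimal LP solution and
the unique ML codeword.
\end{theorem}

\begin{proof}
Fix $z\in\calP\setminus\{x\}$ and let $w\triangleq x\oplus z$. Give each
edge $\{v,C\}$ the weight $w_{vC}=w_{Cv}\triangleq w_v$. Let $H$ be the
nonempty subgraph formed by the edges of positive weight and their
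endpoints. By~\eqref{eq:relative},
\[
\Delta\triangleq\langle\lambda,z\rangle-\langle\lambda,x\rangle
=\sum_{\{v,C\}\in E(H)}w_v\,c(v).
\]
We must show that $\Delta>0$.

At every node $b$ of $H$, the vector $(w_{ab})_{a\in\calN_H(b)}$ is
balanced. At a variable node $v$, it is $w_v$ times the all-ones vector of
length $\deg_G(v)\geqslant2$. At a local-code node $C$, write $z$ on
$\calN_G(C)$ as a convex combination of local codewords $y$ with positive
coefficients. On these coordinates, $w$ is the same combination of the local
codewords $x\oplus y$, and they vanish wherever $w$ does. In particular, $H$
has no node of degree one, so a backtrackless path in $H$ can always be
extended.

For adjacent nodes $a,b$ of $H$ and $t\geqslant1$, let $m_t(a,b)$ be the
minimum of $c(u_1)+\cdots+c(u_t)$ over the backtrackless paths
$(u_0,\ldots,u_t)$ in $H$ with $u_0=a$ and $u_1=b$. Let
$m_0(a,b)\triangleq0$. For distinct $a,a'\in\calN_H(b)$, prepending $a$ to a
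cheapest path that starts with $(b,a')$ shows that
\[
m_t(a,b)\leqslant c(b)+m_{t-1}(b,a').
\]
(For $t=1$ both sides equal $c(b)$.) By Lemma~\ref{lemma:exchange},
\begin{equation}\label{eq:node}
\sum_{a\in\calN_H(b)}w_{ab}\,m_t(a,b)\leqslant
\sum_{a\in\calN_H(b)}w_{ab}\big(c(b)+m_{t-1}(b,a)\big).
\end{equation}
Now let
\[
A_t\triangleq\sum_{\{v,C\}\in E(H)}w_v\,m_t(C,v),\qquad
B_t\triangleq\sum_{\{v,C\}\in E(H)}w_v\,m_t(v,C).
\]
Summing~\eqref{eq:node} over the variable nodes $b$ gives
$A_t\leqslant\Delta+B_{t-1}$. Summing it over the local-code nodes gives
$B_t\leqslant A_{t-1}$. Since $A_0=B_0=0$, it follows that
\[
A_h\leqslant\lceil h/2\rceil\cdot\Delta .
\]
By~\eqref{eq:positive}, every term of $A_h$ is positive. Hence $\Delta>0$.
\end{proof}

\section{Probabilistic Analysis}\label{sec:bounds}

In this section we deduce the error bounds
of~\cite[Theorems~12 and~13]{EH12}, the first with a corrected exponent. The
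argument is the union bound used there, with the rounding of the path length
made explicit.

Let $\dmin$ and $\dmax$ be the smallest and largest variable degrees. Let
$d_R^{\max}$ be the largest degree of a local-code node, and let
$D\triangleq\dmax\cdot d_R^{\max}$. We take $N\geqslant2$, as the bounds are
vacuous otherwise, and assume that $g\triangleq\log_D(N)<\girth(G)$. Let
$P_w$ be the probability that the transmitted codeword $x$ is not the unique
LP optimum.

Set $k\triangleq\lceil g/2\rceil$ and $h\triangleq2k-1$. Cycles in $G$ have
even length, so $2k\leqslant\girth(G)$. Thus a backtrackless path of length
$h$ contains $k$ distinct variable nodes $v_1,\ldots,v_k$. There are at most
$N\cdot D^{k-1}\leqslant N\cdot D^{g/2}=N^{3/2}$ such sequences of variable
nodes. The random variables $\mu_v\triangleq(-1)^{x_v}\lambda_v$ are
independent, and Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:union}
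P_w\leqslant N^{3/2}\cdot q,\qquad\text{where}\quad
q\triangleq\max_{v_1,\ldots,v_k\ \mathrm{distinct}}
\Pr\Big\{\sum_{i=1}^k\frac{\mu_{v_i}}{\deg_G(v_i)}\leqslant0\Big\}.
\end{equation}

We begin with the binary symmetric channel (BSC).

\begin{theorem}\label{thm:BSC}
Let $\calC(G)$ satisfy~\eqref{eq:A} and $\log_D(N)<\girth(G)$, and let
$\epsilon>0$. Over a BSC whose crossover probability satisfies
\[
0<p<D^{-2\left(1+\dmax/\dmin\right)
\left(\epsilon+\frac32+\frac12\log_D2\right)},
\]
we have $P_w\leqslant N^{-\epsilon}$.
\end{theorem}

\begin{proof}
Let $\delta\triangleq\dmin/(\dmin+\dmax)$. The hypothesis reads
$2p^\delta<D^{-(3+2\epsilon)}$, so in particular $p<\frac12$. Up to a common
positive factor, $\mu_v$ is $-1$ with probability $p$ and $+1$ otherwise. If
$s$ of the $k$ values are $-1$, then the sum in~\eqref{eq:union} is at least
$(k-s)/\dmax-s/\dmin$. This is positive unless $s\geqslant\delta k$. There
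are at most $2^k$ sign patterns with $s\geqslant\delta k$, each of
probability at most $p^{\delta k}$. Therefore
$q\leqslant(2p^\delta)^k\leqslant D^{-(3+2\epsilon)g/2}=N^{-3/2-\epsilon}$,
and~\eqref{eq:union} completes the proof.
\end{proof}

Next we consider the binary-input additive white Gaussian noise (BI-AWGN)
channel, with inputs $\pm1$ and noise variance $\sigma^2$.

\begin{theorem}\label{thm:AWGN}
Let $\calC(G)$ satisfy~\eqref{eq:A}, $\dmin=\dmax$ and
$\log_D(N)<\girth(G)$, and let $\epsilon>0$. Over a BI-AWGN channel with
$\sigma^2<\frac{\log_D(e)}{6+4\epsilon}$, we have
$P_w\leqslant\frac{\sigma}{\sqrt{\pi\log_D(N)}}\cdot N^{-\epsilon}$.
\end{theorem}

\begin{proof}
Up to a positive factor, the sum in~\eqref{eq:union} is Gaussian with mean
$k$ and variance $k\sigma^2$. For a standard Gaussian $Z$ and $t>0$,
\[
\Pr\{Z\geqslant t\}\leqslant
\int_t^\infty\frac{u}{t}\cdot\frac{e^{-u^2/2}}{\sqrt{2\pi}}\,du
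=\frac{e^{-t^2/2}}{t\sqrt{2\pi}} .
\]
Since $k\geqslant g/2$ and $e^g=N^{\log_D(e)}$, we obtain
\[
q\leqslant\Pr\Big\{Z\geqslant\frac{\sqrt{g/2}}{\sigma}\Big\}
\leqslant\frac{\sigma}{\sqrt{\pi g}}\,e^{-g/(4\sigma^2)}
\leqslant\frac{\sigma}{\sqrt{\pi g}}\,N^{-3/2-\epsilon},
\]
and~\eqref{eq:union} completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Closed Paths and Covers}

Definition~\ref{def:LO} follows~\cite{EH12} in counting the ends of a closed
path once. A closed path may lift to an open one, so under this convention
the lifting step~\cite[Proposition~9]{EH12} does not hold verbatim.

For example, let $G$ be a $4$-cycle with single parity-check local codes,
and take $x=(0,0)$, $\lambda=(3,-2)$ and $h=4$. Every backtrackless path of
length $4$ is closed and has cost $(3-2)/2>0$. However, the $8$-cycle that
covers $G$ contains an open path of length $4$ with cost $(-2+3-2)/2<0$.

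This issue does not arise in the proof of Theorem~\ref{thm:main}, which
stays in $G$ and uses only~\eqref{eq:positive}. The theorem therefore holds
whether the ends of a closed path are counted once or twice.

\subsection{The Degree Ratio in the BSC Bound}

The statement of~\cite[Theorem~12]{EH12} has $1+\dmin/\dmax$ where
Theorem~\ref{thm:BSC} has $1+\dmax/\dmin$. The two agree for left-regular
codes. The printed ratio appears to be a misprint, since the calculation
in~\cite{EH12} requires the factor $1/\delta=1+\dmax/\dmin$. We do not prove
the printed version for irregular codes, because it is false.

Let $G$ be the disjoint union of one copy of $K_{2,2}$ and $511$ copies of
$K_{2,4}$. Each component has two variable nodes, and every local code is
$\{00,11\}$. This is an even Tanner code with $N=2^{10}$, $\dmin=2$,
$\dmax=4$, $D=8$ and $\log_D(N)=10/3<4=\girth(G)$. The printed condition is
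$p<2^{-9\epsilon-15}$, which holds for $\epsilon=17$ and $p=2^{-169}$. Each
component carries a repetition code of length two. For a uniformly random
codeword, any decoder errs on a given component with probability at least
$p^2+p(1-p)=p$. Hence, however ties are broken, some codeword is decoded
incorrectly with probability at least $2^{-169}>2^{-170}=N^{-\epsilon}$.

\section{Conclusions}\label{sec:conclusions}

For Tanner codes whose variable degrees and local minimum distances are at
least two, path-based local-optimality implies unique LP-optimality by a
weighted sum of shortest-path inequalities. The only property of the
polytope that the proof uses is that the weights $|z_v-x_v|$ are balanced at
every node. ML-optimality needs no separate argument, and the girth enters
only in the union bound, where it provides independence along a path.

\end{document}
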